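# On the convergence of sums of maximal monotone operators in nonreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot and Zălinescu proved that, in a reflexive Banach space, addition of maximal monotone operators preserves bounded (Attouch–Wets) convergence under a qualification condition of Attouch–Brezis type. We determine the limit operators $N$ for which this remains true, with all qualified partners, in a nonreflexive space. They are exactly those that are uniformly continuous near the bounded parts of their graph. When $N$ is kept fixed and only its partner varies, one has to add exactly the operators whose Fitzpatrick function satisfies a weak compactness condition. In every nonreflexive space, convergence of the sums fails for some everywhere defined operators with bounded range whose limits are subdifferentials and whose sums are all maximal monotone.

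*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 46B10, 49J53.

*Key words and phrases.* Bounded convergence, Fitzpatrick function, maximal monotone operator, reflexivity, weak compactness.

## 1. Introduction

Approximation methods for monotone inclusions often treat the terms of a sum one at a time, so one needs to know that the approximating sums converge. Attouch–Moudafi–Riahi [1] and Pennanen–Revalski–Théra [11] obtained such results in Hilbert spaces, and Pennanen–Rockafellar–Théra [12] in finite dimensions. Penot and Zălinescu [13, Cor. 5.4] proved the following general statement. If maximal monotone operators $M_n$, $N_n$ on a reflexive space $X$ converge boundedly to maximal monotone operators $M$, $N$, and if

$$X=\mathbb R_+(\operatorname{dom}M-\operatorname{dom}N), \tag{Q}$$

then $M+N$ and, for large $n$, $M_n+N_n$ are maximal monotone, and $(M_n+N_n)$ converges boundedly to $M+N$.

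It is natural to ask how much of this survives without reflexivity. Limits of operators of Gossez's type (D) in general Banach spaces have been studied in [5]. The maximality assertion is now known to fail, by Yang's counterexamples to Rockafellar's sum conjecture ([17]; see also [3]), which apply to spaces having $c_0$ or $\ell^1$ as a subspace or a quotient. The convergence assertion is a separate matter, and to our knowledge its range of validity has not been determined.

In this note we determine it, for every Banach space $X$ and every maximal monotone operator $N$. If $X$ is not reflexive, the convergence assertion holds for all $M$, $M_n$, $N_n$ as above if and only if $N$ is uniformly continuous near the bounded parts of its graph (Theorem 4.4). If one requires $N_n=N$, there is exactly one more possibility: the bounded parts of the sublevel sets of the Fitzpatrick function of $N$ have relatively weakly compact projections on $X$ (Theorem 4.3). The main tool is an explicit perturbation of a subdifferential, built from the equilibria of an infinite matrix game. It is small in the Hausdorff distance, but adding an operator with a jump can open a hole of fixed size in its graph. This happens in every nonreflexive space, even with all the sums maximal monotone (Corollary 5.1).

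## 2. A perturbation of subdifferentials

We begin by fixing the notation. Throughout, $X\neq\{0\}$ is a real Banach space, regarded as a subspace of $X^{**}$, and $U_X$ is its closed unit ball. We put $Z:=X\times X^*$, $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$ and $c(x,x^*):=\langle x,x^*\rangle$. Operators $X\rightrightarrows X^*$ are identified with their graphs. The operators $M+N$ and $\lambda M$ are defined pointwise, while $M-w$, for $w\in Z$, is the translated graph. We agree that $d(z,\emptyset)=\infty$, and we denote the Hausdorff distance by $d_H$.

A sequence $(A_n)$ of subsets of $Z$ *converges boundedly* to $A$, in symbols $(A_n)\xrightarrow{b}A$, if for every $r>0$

$$\sup_{z\in A\cap rU_Z}d(z,A_n)\to0\quad\text{and}\quad\sup_{z\in A_n\cap rU_Z}d(z,A)\to0,$$

where $\sup\emptyset:=0$. This is weaker than $d_H(A_n,A)\to0$.

We write $\mathfrak M(X)$ for the class of maximal monotone operators on $X$, and $\mathfrak B(X)$ for the subclass of those with domain $X$ and bounded range. A monotone operator $S$ with bounded range belongs to $\mathfrak B(X)$ if and only if its values are nonempty and convex and its graph is norm $\times$ weak\* closed (see [14, Ch. 7]). For the sufficiency, given $x^*\notin S(x)$, choose $v\in X$ with $\langle v,x^*\rangle>\sup\langle v,S(x)\rangle$ and take $s_n^*\in S(x+v/n)$; then $\langle v,s_n^*-x^*\rangle<0$ for some $n$. It follows that $\mathfrak B(X)$ is stable under addition, and that $A^*SA\in\mathfrak B(Y)$ whenever $S\in\mathfrak B(X)$ and $A:Y\to X$ is a continuous linear map from a Banach space $Y$.

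Let $I:=\mathbb N\cup\{\omega\}$, ordered so that $\omega$ is the last element, and let $\Delta\subset\ell^1(I)$ be the set of probability vectors. For $p\in\ell^1(I)$ put

$$(Gp)_k:=\sum_{j>k}p_j-\sum_{j<k}p_j\qquad(k\in I).$$

Apart from the index $\omega$, this is Gossez's operator [7]. It satisfies $\langle Gp,q\rangle=-\langle Gq,p\rangle$ and $\|Gp\|_\infty\le\|p\|_1$. Fix $\varepsilon>0$. For $a\in\ell^\infty(I)$ let $\bar a:=\limsup_{k\in\mathbb N}a_k$ and

$$E(a):=\{p\in\Delta\mid a_k+\varepsilon(Gp)_k\le\langle a,p\rangle\ \ \forall k\in I\}.$$

This is the set of optimal strategies in the symmetric zero-sum game where naming $k$ earns $a_k$, with a bonus $\varepsilon$ for the player who names the smaller index. The bonus prevents mass from escaping along $\mathbb N$.

**Lemma 2.1.** *Let $a,b\in\ell^\infty(I)$.*

(a) *$E(a)$ is nonempty and convex. If $\|a^n-a\|_\infty\to0$ and $p^n\in E(a^n)$, then a subsequence of $(p^n)$ converges in norm to an element of $E(a)$. Thus $E$ is upper semicontinuous with compact values for the norm topologies.*

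(b) *If $p\in E(a)$ and $q\in E(b)$, then $\langle a-b,p-q\rangle\ge0$.*

(c) *Let $p\in E(a)$. If $p_k>0$, then $a_k\ge\sup_{j\in I}a_j-2\varepsilon$. If $p_\omega>0$, then $a_\omega>\bar a$.*

*Proof.* (a) Convexity is clear. Let $a^n\to a$ and let $p^n\in\Delta$ be such that, for each $k\in I$,

$$a_k^n+\varepsilon(Gp^n)_k\le\langle a^n,p^n\rangle\quad\text{for all large }n. \tag{2.1}$$

Passing to a subsequence, assume that $p^n\to p$ coordinatewise and $\langle a^n,p^n\rangle\to\lambda$. Put $s:=\sum_{k\in\mathbb N}p_k$, and let $\mu:=1-s-p_\omega\ge0$ be the lost mass. Then $\lambda\le\langle a,p\rangle+\mu\bar a$. We have $(Gp^n)_k=1-p_k^n-2\sum_{j<k}p_j^n$ for $k\in\mathbb N$ and $(Gp^n)_\omega=p_\omega^n-1$. Hence (2.1) gives

$$a_k+\varepsilon(Gp)_k+\varepsilon\mu\le\lambda\quad(k\in\mathbb N),\qquad a_\omega+\varepsilon(Gp)_\omega-\varepsilon\mu\le\lambda.$$

Letting $k\to\infty$ in the first family, we also get

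$$\bar a+\varepsilon(p_\omega-s)+\varepsilon\mu\le\lambda. \tag{2.2}$$

Add these inequalities with the weights $p_k$, $p_\omega$ and $\mu$, whose sum is $1$. Since $\langle Gp,p\rangle=0$, the result is

$$\langle a,p\rangle+\mu\bar a+\varepsilon\mu^2\le\lambda.$$

Therefore $\mu=0$. Consequently $p\in\Delta$, $\|p^n-p\|_1\to0$ and $p\in E(a)$.

It remains to find one sequence satisfying (2.1) with $a^n=a$. The matrix $(a_k-a_j+\varepsilon\operatorname{sgn}(j-k))$, with $j,k\in\{1,\dots,n,\omega\}$, is antisymmetric. By the minimax theorem there is $p^n\in\Delta$, supported by this finite set, for which the inequality in (2.1) holds at every $k$ in the set.

(b) Add the inequalities $\langle a+\varepsilon Gp,q\rangle\le\langle a,p\rangle$ and $\langle b+\varepsilon Gq,p\rangle\le\langle b,q\rangle$.

(c) As $\langle a+\varepsilon Gp,p\rangle=\langle a,p\rangle$, the inequality defining $E(a)$ is an equality whenever $p_k>0$. The first assertion follows from $\|Gp\|_\infty\le1$. If $p_\omega>0$, then (2.2) with $\mu=0$ gives $a_\omega-\varepsilon s=\langle a,p\rangle\ge\bar a+\varepsilon(p_\omega-s)$. □

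Let $X_s^{**}$ be the set of those $\xi\in X^{**}$ which lie in the weak\* closure of some separable subspace of $X$. It is a linear space containing $X$. By the Eberlein–Šmulian theorem, a bounded subset of $X$ that is not relatively weakly compact has a point of $X_s^{**}\setminus X$ in its weak\* closure. We shall also use the formula

$$d(\xi,F)=\sup\{\langle\xi,w^*\rangle\mid w^*\in U_{X^*},\ \langle\zeta,w^*\rangle=0\ \ \forall\zeta\in F\}, \tag{2.3}$$

valid for $\xi\in X^{**}$ and finite-dimensional subspaces $F\subset X^{**}$. The next lemma is a variant of a classical construction of James [9].

**Lemma 2.2.** *Let $\xi\in X_s^{**}$, $e\in X$ and $0<4\alpha<d(\xi,X)$. There is a sequence $(u_k^*)$ in $\frac12U_{X^*}$, having $0$ as a weak\* cluster point, such that $\langle e,u_k^*\rangle=0$ and $\langle\xi,u_k^*\rangle\ge\alpha$ for all $k$.*

*Proof.* Let $Y\ni e$ be a separable subspace whose weak\* closure contains $\xi$, and let $(y_i)$ be dense in $Y$, with $y_1=e$. By (2.3) there is $w_k^*\in U_{X^*}$ vanishing at $y_1,\dots,y_k$ with $\langle\xi,w_k^*\rangle\ge4\alpha$. A weak\* cluster point $w^*$ of $(w_k^*)$ vanishes on $Y$, so $\langle\xi,w^*\rangle=0$. Take $u_k^*:=(w_k^*-w^*)/4$. □

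We can now construct the perturbation.

**Proposition 2.3.** *Let $g:X\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $g(0)=0$ and $g\ge\|\cdot\|$. Let $e^*\in X^*$ have norm one, let $\xi\in X_s^{**}$, $0<4\alpha<d(\xi,X)$ and $0<\eta\le\frac12$. There exists $T\in\mathfrak B(X)$, with range in $2\Lambda U_{X^*}$ and*

$$d_H(T,\partial g)\le11\Lambda\eta,$$

*such that for each $(y,t^*)\in T$ there is $m\in[0,1]$ with the following properties:*

(i) $\langle\xi,t^*\rangle\ge(1-m)\alpha-2m\Lambda\|\xi\|$;

(ii) $\langle y,t^*\rangle\ge\frac m3\big(\|y\|-2|\langle y,e^*\rangle|\big)_+-\eta^3$;

(iii) *if $m>0$, then $\|y\|\ge\eta^2/(2\Lambda)$; if $m<1$, then $\|y\|\le6\eta$.*

*Proof.* Note that $\Lambda\ge1$. Choose $e\in2U_X$ with $\langle e,e^*\rangle=1$, and take $(u_k^*)$ from Lemma 2.2. Put

$$g_1(y):=\min_{|t|\le2\eta}g(y-te),\qquad\psi(y):=g_1(y)+\eta|\langle y,e^*\rangle|-\eta^2.$$

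The function $\psi$ is convex and $2\Lambda$-Lipschitz, and $\psi(0)=-\eta^2$. Define a Lipschitz map $a:X\to\ell^\infty(I)$ by $a(y)_k:=\langle y,u_k^*\rangle$ for $k\in\mathbb N$ and $a(y)_\omega:=\psi(y)$. With $\varepsilon:=\eta^3/2$, set

$$T(y):=\Big\{\sum_{k\in\mathbb N}p_ku_k^*+p_\omega v^*\ \Big|\ p\in E(a(y)),\ v^*\in\partial\psi(y)\Big\}. \tag{2.4}$$

Let $t^*\in T(y)$ and $s^*\in T(x)$ correspond to $p$ and $q$. Then

$$\langle x-y,t^*\rangle\le\langle a(x)-a(y),p\rangle,\qquad\langle y-x,s^*\rangle\le\langle a(y)-a(x),q\rangle.$$

Adding and using Lemma 2.1(b), we see that $T$ is monotone. Its values are nonempty convex subsets of $2\Lambda U_{X^*}$. Along a net in $T$ whose first components converge in norm to $y$, one can pass to a subnet on which $p$ converges in norm to a point of $E(a(y))$ and $v^*$ converges weak\* to a point of $\partial\psi(y)$. Thus $T$ is norm $\times$ weak\* closed, and $T\in\mathfrak B(X)$.

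Fix $(y,t^*)\in T$, represented as in (2.4), and let $m:=p_\omega$. Property (i) is immediate. Choose $y'=y-te$ with $|t|\le2\eta$ and $g(y')=g_1(y)$. Since $|t|\le|\langle y,e^*\rangle|+\|y'\|$, we have $\|y\|\le3\|y'\|+2|\langle y,e^*\rangle|$. Therefore

$$\langle y,v^*\rangle\ge\psi(y)-\psi(0)\ge\|y'\|\ge\tfrac13\big(\|y\|-2|\langle y,e^*\rangle|\big)_+.$$

Because $0$ is a weak\* cluster point of $(u_k^*)$, we have $\limsup_k a(y)_k\ge0$. By Lemma 2.1(c), $\langle y,u_k^*\rangle\ge-\eta^3$ whenever $p_k>0$, and (ii) follows.

If $m>0$, Lemma 2.1(c) gives $\psi(y)>0$, whence $2\Lambda\|y\|\ge\eta^2$. If $m<1$, then $p_k>0$ for some $k\in\mathbb N$, and so

$$\psi(y)-\eta^3\le\langle y,u_k^*\rangle=\langle y',u_k^*\rangle\le\tfrac12g_1(y).$$

Thus

$$m<1\quad\Longrightarrow\quad\tfrac12g_1(y)+\eta|\langle y,e^*\rangle|\le\tfrac32\eta^2. \tag{2.5}$$

In that case $\|y'\|\le3\eta^2$ and $\|y\|\le4\eta+3\eta^2\le6\eta$. This proves (iii).

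Next we estimate $d((y,t^*),\partial g)$. Write $v^*=w^*+\theta\eta e^*$ with $|\theta|\le1$ and $w^*\in\partial g_1(y)\subset\partial g(y')$. If $m=1$, then $(y,t^*)$ is within $5\eta$ of $(y',w^*)$. If $m<1$, put $s^*:=\sum_{k\in\mathbb N}p_ku_k^*+mw^*$. From $\langle\cdot,u_k^*\rangle\le g$ and $\langle\cdot,w^*\rangle\le g+\Lambda\|y'\|$ we see that $s^*$ is a $3\Lambda\eta^2$-subgradient of $g$ at $0$. The Brøndsted–Rockafellar theorem [4] provides $(x,x^*)\in\partial g$ with $\|x\|$ and $\|x^*-s^*\|$ at most $\sqrt{3\Lambda}\,\eta\le2\Lambda\eta$. Hence

$$\|(y,t^*)-(x,x^*)\|\le6\eta+\eta+4\Lambda\eta\le11\Lambda\eta.$$

Conversely, let $(x,x^*)\in\partial g$. Choose $t=\pm2\eta$ with $t\langle e,x^*\rangle\ge0$, and put $y:=x+te$. For $v\in X$ and $|s|\le2\eta$,

$$g(v-se)\ge g(x)+\langle v-y,x^*\rangle+(t-s)\langle e,x^*\rangle\ge g(x)+\langle v-y,x^*\rangle.$$

So $g_1(y)=g(x)$ and $x^*\in\partial g_1(y)$. Moreover,

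$$\tfrac12g_1(y)+\eta|\langle y,e^*\rangle|\ge\tfrac12\|x\|+\eta(2\eta-\|x\|)\ge2\eta^2.$$

By (2.5), $T(y)=\partial\psi(y)$. This set contains a point within $\eta$ of $x^*$, so $d((x,x^*),T)\le5\eta$. □

## 3. Convergence results

For $z=(x,x^*)$ and $w=(y,y^*)$ put $z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle$. With $M\in\mathfrak M(X)$ we associate the functions

$$f_M(z):=\sup_{w\in M}\,(z\cdot w-c(w)),\qquad\pi_M(z):=\sup_{w\in Z}\,(z\cdot w-f_M(w)).$$

The first is the Fitzpatrick function; by [6], $f_M\ge c$ and $M=[f_M=c]$. Both are convex and weak $\times$ weak\* lower semicontinuous (lsc). The definitions give $f_M\le\pi_M$, and $\pi_M=c$ on $M$. Conjugates are taken on $Z^*=X^*\times X^{**}$. By the biconjugation theorem,

$$\pi_M^*(x^*,x)=f_M(x,x^*)\qquad\forall(x,x^*)\in Z. \tag{3.1}$$

We shall consider two conditions on an operator $N\in\mathfrak M(X)$.

**(UC)** If $((x_n,x_n^*))$ is a bounded sequence in $N$ and $(y_n)$ is a sequence in $X$ with $\|y_n-x_n\|\to0$, then $d(x_n^*,N(y_n))\to0$.

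**(WC)** For every $r>0$, the set $\operatorname{Pr}_X([f_N\le r]\cap rU_Z)$ is relatively weakly compact.

Both are invariant under translations of the graph; for (WC) this follows from $(f_{N-w}-c)(z)=(f_N-c)(z+w)$. Condition (WC) always holds when $X$ is reflexive.

Condition (UC) is the uniform continuity referred to in the introduction. It forces $\operatorname{dom}N$ to be open and $N$ to be single-valued. Indeed, let $x^*,u^*\in N(x)$ and $v\in X$. There are $y_n^*\in N(x+v/n)$, for large $n$, with $y_n^*\to x^*$, and monotonicity gives $\langle v,x^*-u^*\rangle\ge0$. In particular, if $N$ is everywhere defined and bounded on bounded sets, (UC) means that $N$ is single-valued and uniformly continuous on bounded sets.

Put $D_r(M):=\overline{\operatorname{conv}}\operatorname{Pr}_X(M\cap rU_Z)$. Then

$$D_r(M)\subset\operatorname{Pr}_X([\pi_M\le r^2]\cap rU_Z), \tag{3.2}$$

because the right-hand side is convex and, by weak\* compactness, closed. The following lemma is a version of [13, Thm. 4.1] and of the first step in the proof of [13, Thm. 4.3].

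**Lemma 3.1.** *Let $M,N,M_n,N_n\in\mathfrak M(X)$ satisfy (Q), $(M_n)\xrightarrow{b}M$ and $(N_n)\xrightarrow{b}N$. There are $r,\rho,\gamma>0$ such that, for large $n$, one has $\rho U_X\subset D_r(M_n)-D_r(N_n)$ and*

$$\|u^*\|+\|v^*\|\le\gamma\big(1+\|(x,u^*+v^*)\|^2\big)\quad\text{whenever }u^*\in M_n(x),\ v^*\in N_n(x).$$

*The same holds with $(M,N)$ in place of $(M_n,N_n)$.*

*Proof.* The convex sets $K_j:=D_j(M)-D_j(N)$ increase with $j$. By (Q) their union contains $0$ and is absorbing, so $X=\bigcup_jjK_j$. By Baire's theorem some $\overline{K_j}$ has an interior point $v$. Since $-tv\in K_i$ for some $t>0$ and $i\ge j$, there is $\rho\in(0,1]$ with $2\rho U_X\subset\overline{K_i}$.

Let $r:=i+1$. For large $n$ we have $D_i(M)\subset D_r(M_n)+\frac\rho4U_X$, and likewise for $N$. So $K:=D_r(M_n)-D_r(N_n)$ satisfies $2\rho U_X\subset K+\rho U_X$. By iteration, each point of $\rho U_X$ has the form $\sum_{l\ge1}2^{-l}(a_l-b_l)$ with $a_l\in D_r(M_n)$ and $b_l\in D_r(N_n)$. These two sets are bounded, closed and convex, so $\rho U_X\subset K$.

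Now put $x^*:=u^*+v^*$. For $(a,a^*)\in M_n\cap rU_Z$ and $(b,b^*)\in N_n\cap rU_Z$, monotonicity yields

$$\langle a-b,u^*\rangle\le\langle a-x,a^*\rangle+\langle b-x,b^*-x^*\rangle\le2\big(r+\|(x,x^*)\|\big)^2.$$

The last quantity therefore bounds $\rho\|u^*\|$, and the estimate follows. The same argument applies to $(M,N)$. □

Part (b) of the next lemma is obtained by the duality argument of Simons–Zălinescu [15], with (WC) in the role of reflexivity. We use the following case of [15, Thm. 4.2]. Let $h_1,h_2\ge c$ be proper lsc convex functions on $Z$ such that $\operatorname{Pr}_X(\operatorname{dom}h_1)-\operatorname{Pr}_X(\operatorname{dom}h_2)$ is a neighborhood of $0$. Then the function $h(x,x^*):=\inf_{u^*}\{h_1(x,u^*)+h_2(x,x^*-u^*)\}$ satisfies

$$h^*(x^*,\xi)=\min_{u^*\in X^*}\{h_1^*(u^*,\xi)+h_2^*(x^*-u^*,\xi)\}. \tag{3.3}$$

**Lemma 3.2.** *Let $N\in\mathfrak M(X)$ satisfy (WC).*

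(a) *$\pi_N^*(x^*,\xi)=\infty$ for all $x^*\in X^*$ and $\xi\in X^{**}\setminus X$.*

(b) *Let $M\in\mathfrak M(X)$ and assume that $0\in\operatorname{int}(D_r(M)-D_r(N))$ for some $r$. Then for every $z\in Z$ there is $w\in M+N$ with $c(w-z)=-\frac12\|w-z\|^2$.*

*Proof.* (a) Define $\varphi$ on $Z^*$ by $\varphi(x^*,\xi):=f_N(\xi,x^*)$ if $\xi\in X$, and $\varphi(x^*,\xi):=\infty$ otherwise. By (WC), each set $[f_N\le s]\cap rU_Z$ is weak $\times$ weak\* compact. Hence the sublevel sets of $\varphi$ meet the closed balls centered at $0$ in weak\* compact sets. By the Krein–Šmulian theorem, the proper convex function $\varphi$ is weak\* lsc. Its conjugate on $Z$ is $\pi_N$, so $\varphi=\pi_N^*$.

(b) Translating the graphs and increasing $r$, we may assume that $z=0$. By (3.2), formula (3.3) applies to $h_1=\pi_M$ and $h_2=\pi_N$. The convex function $h$ is proper, and $h+\frac12\|\cdot\|^2\ge c+\frac12\|\cdot\|^2\ge0$. Fenchel's duality theorem and (3.3) give $u^*,v^*\in X^*$ and $\xi\in X^{**}$ with

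$$\pi_M^*(u^*,\xi)+\pi_N^*(v^*,\xi)+\tfrac12\|u^*+v^*\|^2+\tfrac12\|\xi\|^2\le0.$$

By (a), $\xi\in X$. With $w:=(\xi,u^*+v^*)$, relation (3.1) yields

$$0\le c(w)+\tfrac12\|w\|^2\le f_M(\xi,u^*)+f_N(\xi,v^*)+\tfrac12\|w\|^2\le0.$$

Thus $(\xi,u^*)\in M$, $(\xi,v^*)\in N$ and $c(w)=-\frac12\|w\|^2$. □

With these lemmas, the method of [13, Thm. 4.3] applies to a fixed operator satisfying (WC).

**Proposition 3.3.** *Let $M,N,M_n\in\mathfrak M(X)$ satisfy (Q) and $(M_n)\xrightarrow{b}M$. If $N$ satisfies (WC), then $(M_n+N)\xrightarrow{b}M+N$.*

*Proof.* Let $(S_n,S_n')$ stand either for $(M,M_n)$ or for $(M_n,M)$. Take a bounded sequence of points $z_n=(x_n,u_n^*+v_n^*)$ with $u_n^*\in S_n(x_n)$ and $v_n^*\in N(x_n)$. Since the hypotheses pass to subsequences, it suffices to show that $d(z_n,S_n'+N)\to0$.

By Lemma 3.1, $(u_n^*)$ is bounded. So there are $(a_n,a_n^*)\in S_n'$ with $\varepsilon_n:=\|(a_n,a_n^*)-(x_n,u_n^*)\|\to0$. For large $n$, Lemmas 3.1 and 3.2 give $w_n=(y_n,s_n^*+t_n^*)$, with $s_n^*\in S_n'(y_n)$ and $t_n^*\in N(y_n)$, such that $c(w_n-z_n)=-\frac12d_n^2$, where $d_n:=\|w_n-z_n\|$. The monotonicity of $N$, and then that of $S_n'$, give

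$$\tfrac12d_n^2\le-\langle y_n-x_n,s_n^*-u_n^*\rangle\le\varepsilon_n\big(\|s_n^*-a_n^*\|+d_n\big).$$

By Lemma 3.1, the right-hand side is at most a constant times $\varepsilon_n(1+d_n^2)$. Hence $d_n\to0$. □

Under (UC), both operators may vary.

**Proposition 3.4.** *Let $M,N,M_n,N_n\in\mathfrak M(X)$ satisfy (Q), $(M_n)\xrightarrow{b}M$ and $(N_n)\xrightarrow{b}N$. If $N$ satisfies (UC), then $(M_n+N_n)\xrightarrow{b}M+N$.*

*Proof.* We first show that, for every bounded sequence $((x_n,x_n^*))$ in $N$,

$$\|y_n-x_n\|\to0\quad\Longrightarrow\quad d(x_n^*,N_n(y_n))\to0. \tag{3.4}$$

Fix $\delta>0$. By (UC) there is $\rho>0$, independent of $n$, such that $d(x_n^*,N(y))<\delta$ whenever $\|y-x_n\|\le2\rho$. Hence, for large $n$ and every $v\in\rho U_X$, there is $(a,a^*)\in N_n$ with

$$\|a-y_n-v\|\le\rho/2,\qquad\|a^*-x_n^*\|\le2\delta.$$

Comparing support functions, we get $y_n+\frac\rho2U_X\subset D_r(N_n)$ for large $r$. The maximal monotone operator $\{y_n\}\times X^*$ satisfies (WC), since its Fitzpatrick function is finite only on its graph. By Lemma 3.2(b), its sum with $N_n$ is nonempty, so there exists $y_n^*\in N_n(y_n)$. For $v$ and $(a,a^*)$ as above,

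$$\langle v,y_n^*-x_n^*\rangle-\tfrac\rho2\|y_n^*-x_n^*\|\le\langle a-y_n,y_n^*-x_n^*\rangle\le\langle a-y_n,a^*-x_n^*\rangle\le3\rho\delta.$$

Taking the supremum over $v$ gives $\|y_n^*-x_n^*\|\le6\delta$. This proves (3.4).

Let the points $z_n=(x_n,u_n^*+v_n^*)$ form a bounded sequence, with $u_n^*\in M(x_n)$ and $v_n^*\in N(x_n)$. By Lemma 3.1, $(u_n^*)$ and $(v_n^*)$ are bounded. Choose $(y_n,s_n^*)\in M_n$ with $(y_n,s_n^*)-(x_n,u_n^*)\to0$. By (3.4), $d(v_n^*,N_n(y_n))\to0$, so $d(z_n,M_n+N_n)\to0$.

Suppose instead that $u_n^*\in M_n(x_n)$ and $v_n^*\in N_n(x_n)$. These sequences are again bounded. Choose $(y_n,s_n^*)\in M$ and $(a_n,a_n^*)\in N$ whose distances to $(x_n,u_n^*)$ and $(x_n,v_n^*)$, respectively, tend to $0$. By (UC), $d(a_n^*,N(y_n))\to0$, so $d(z_n,M+N)\to0$. □

## 4. Necessity of the conditions

We now show that Propositions 3.3 and 3.4 cannot be extended to any other operator $N$ in a nonreflexive space. The first lemma explains how a hole appears. Its hypothesis (4.1) expresses a jump in the direction $e_n^*$, and (4.2) is a one-sided bound against an element of the bidual.

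**Lemma 4.1.** *Let $T_n$ be given by Proposition 2.3 for data $g_n,e_n^*,\xi_n,\eta_n$, where $\Lambda$ and $\alpha$ do not depend on $n$, $(\xi_n)$ is bounded and $\eta_n\to0$. Let $P_n:X\rightrightarrows X^*$, $\delta>0$ and $C\ge0$. Assume that every bounded sequence of points $(y_n,y_n^*)\in P_n$, indexed by an infinite subset of $\mathbb N$, satisfies*

$$\langle y_n,y_n^*\rangle\ge\delta|\langle y_n,e_n^*\rangle|-o(\eta_n^2), \tag{4.1}$$

$$\big[\,\|y_n\|\le6\eta_n\text{ for large }n\,\big]\quad\Longrightarrow\quad\liminf\langle\xi_n,y_n^*\rangle\ge-C. \tag{4.2}$$

*Then $\liminf d(0,\lambda T_n+P_n)>0$ for every $\lambda>C/\alpha$.*

*Proof.* Otherwise, along a subsequence, there are $(y_n,t_n^*)\in T_n$ and $(y_n,y_n^*)\in P_n$ with $y_n\to0$ and $\lambda t_n^*+y_n^*\to0$. The sequence $(y_n^*)$ is bounded, since $\|t_n^*\|\le2\Lambda$. Let $m_n$ be associated with $(y_n,t_n^*)$ as in Proposition 2.3. We may assume that $m_n\to m$.

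If $m=0$, then $\|y_n\|\le6\eta_n$ for large $n$, by (iii). From (i) and (4.2) we get the contradiction

$$0=\lim\langle\xi_n,\lambda t_n^*+y_n^*\rangle\ge\lambda\alpha-C>0.$$

If $m>0$, put $\kappa:=\min\{\lambda m/6,\delta/2\}$. By (ii) and (4.1), for large $n$,

$$\langle y_n,\lambda t_n^*+y_n^*\rangle\ge\kappa\big(\|y_n\|-2|\langle y_n,e_n^*\rangle|\big)_++2\kappa|\langle y_n,e_n^*\rangle|-o(\eta_n^2)\ge\kappa\|y_n\|-o(\eta_n^2).$$

By (iii), $\|y_n\|\ge\eta_n^2/(2\Lambda)$. Dividing by $\|y_n\|$ and passing to the limit gives $0\ge\kappa$, again a contradiction. □

Uniform continuity may fail along a sequence with no convergent subsequence. To handle this we need a single convex function with a sharp corner at infinitely many prescribed points.

**Lemma 4.2.** *Let $N\in\mathfrak M(X)$ and let $((x_n,x_n^*))$ be a bounded sequence in $N$. After passing to a subsequence, one can find a Lipschitz convex function $g:X\to\mathbb R$ and bounded sequences $((\bar x_n,\bar x_n^*))$ in $N$ and $(b_n^*)$ in $X^*$ such that $\|\bar x_n-x_n\|\to0$ and*

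$$b_n^*+U_{X^*}\subset\partial g(\bar x_n)\qquad\forall n. \tag{4.3}$$

*Proof.* Suppose first that $x_n\to\bar x$ along a subsequence, and let $\bar x^*$ be a weak\* cluster point of the corresponding $x_n^*$. By maximality, $(\bar x,\bar x^*)\in N$. Take $(\bar x_n,\bar x_n^*):=(\bar x,\bar x^*)$, $b_n^*:=0$ and $g:=\|\cdot-\bar x\|$.

Otherwise we may assume that $5\theta\le\|x_n-x_j\|\le R$ for all $n\ne j$, with $\theta>0$. Let $\zeta\in X^{**}$ be a weak\* cluster point of $(x_n)$. By compactness, only finitely many $x_n$ lie within $2\theta$ of a given finite-dimensional subspace of $X^{**}$. Using (2.3), we can therefore choose inductively increasing indices $n_k$ and functionals $w_k^*\in U_{X^*}$ such that

$$\langle\zeta,w_k^*\rangle=0,\quad\langle x_{n_k},w_k^*\rangle\ge2\theta,\qquad\langle x_{n_i},w_k^*\rangle=0,\quad|\langle x_{n_k},w_i^*\rangle|\le\theta\quad(i<k).$$

Relabel this subsequence as $(x_k)$ and put $b_k^*:=(R/\theta)w_k^*$. Then $\langle x_k-x_j,b_k^*\rangle\ge R$ for $j\ne k$. So the Lipschitz convex function

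$$g(x):=\sup_k\big(\langle x-x_k,b_k^*\rangle+\|x-x_k\|\big)$$

vanishes at every $x_j$, and (4.3) holds with $(\bar x_n,\bar x_n^*):=(x_n,x_n^*)$. □

**Theorem 4.3.** *Let $X$ be a Banach space and $N\in\mathfrak M(X)$. The following are equivalent:*

(a) *$(M_n+N)\xrightarrow{b}M+N$ whenever $M,M_n\in\mathfrak M(X)$, $(M_n)\xrightarrow{b}M$ and (Q) holds;*

(b) *$(M_n+N)\xrightarrow{b}M+N$ whenever $M$ is the subdifferential of a Lipschitz convex function on $X$, $M_n\in\mathfrak B(X)$ and $d_H(M_n,M)\to0$;*

(c) *$N$ satisfies (UC) or (WC).*

*Proof.* The implication (a) ⇒ (b) is clear, and (c) ⇒ (a) follows from Propositions 3.3 and 3.4. Assume that (b) holds while (UC) and (WC) both fail. We distinguish two cases.

*Case 1: there are bounded sequences $((x_n,x_n^*))$ and $((a_n,a_n^*))$ in $N$ and $\delta>0$ with $\|x_n-a_n\|\to0$ and $\|x_n^*-a_n^*\|\ge2\delta$.* Write

$$x_n^*=z_n^*+\delta_ne_n^*,\qquad a_n^*=z_n^*-\delta_ne_n^*,\qquad\|e_n^*\|=1,\quad\delta_n\ge\delta.$$

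Apply Lemma 4.2 to $((x_n,x_n^*))$, and put $P_n:=N-(\bar x_n,z_n^*)$. The numbers $\tau_n:=\|x_n-\bar x_n\|+\|a_n-\bar x_n\|$ tend to $0$. Choose $\eta_n\in(0,\frac12]$ with $\eta_n\to0$ and $\tau_n=o(\eta_n^2)$. The monotone operator $P_n$ contains $(x_n-\bar x_n,\delta_ne_n^*)$ and $(a_n-\bar x_n,-\delta_ne_n^*)$. So a bounded sequence of points $(y_n,y_n^*)\in P_n$ satisfies

$$\langle y_n,y_n^*\rangle\ge\pm\delta_n\langle y_n,e_n^*\rangle-O(\tau_n)$$

for both signs. This gives (4.1).

Since (WC) fails, for some $r$ the weak\* closure of $\operatorname{Pr}_X([f_N\le r]\cap rU_Z)$ contains a point $\zeta\in X_s^{**}\setminus X$. For $a$ in this projection and $(v,v^*)\in N$, the definition of $f_N$ gives $\langle v-a,v^*\rangle\ge-r(1+\|v\|)$. Hence

$$\langle v-\zeta,v^*\rangle\ge-r(1+\|v\|)\qquad\forall(v,v^*)\in N.$$

Put $\xi_n:=\bar x_n-\zeta$ and $\alpha:=d(\zeta,X)/5$. Taking $(v,v^*)=(\bar x_n+y_n,z_n^*+y_n^*)$, we obtain (4.2) with

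$$C:=\sup_n\big(r(1+\|\bar x_n\|)+\|\xi_n\|\,\|z_n^*\|\big).$$

The functions $g_n(y):=g(\bar x_n+y)-g(\bar x_n)-\langle y,b_n^*\rangle$ have a common Lipschitz constant and vanish at $0$. By (4.3) they majorize the norm. Let $T_n$ be given by Proposition 2.3 for these data. Fix $\lambda>C/\alpha$ with $\lambda\ge\sup_n\|z_n^*-\bar x_n^*\|$, and set

$$M:=\partial(\lambda g),\qquad M_n(x):=\lambda\big(b_n^*+T_n(x-\bar x_n)\big).$$

Then $M_n\in\mathfrak B(X)$. Since $M(x)=\lambda(b_n^*+\partial g_n(x-\bar x_n))$, we have $d_H(M_n,M)\to0$. By (4.3), the points $w_n:=(\bar x_n,\lambda b_n^*+z_n^*)$ belong to $M+N$, and they form a bounded sequence. But $(M_n+N)-w_n=\lambda T_n+P_n$, so Lemma 4.1 gives $\liminf d(w_n,M_n+N)>0$. This contradicts (b).

*Case 2: there are no such sequences.* Since (UC) fails, there are a bounded sequence $((x_n,x_n^*))$ in $N$, points $y_n$ and $\delta>0$ with $\|y_n-x_n\|\to0$ and $d(x_n^*,N(y_n))\ge\delta$. Apply Lemma 4.2 and set

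$$M:=\partial g,\qquad M_n(x):=\partial g(x-y_n+\bar x_n).$$

The points $(\bar x_n,b_n^*+\bar x_n^*)$ form a bounded sequence in $M+N$. By (b) there are $(v_n,s_n^*)\in M_n$ and $(v_n,v_n^*)\in N$ with

$$v_n-\bar x_n\to0,\qquad s_n^*+v_n^*-b_n^*-\bar x_n^*\to0.$$

The sequence $(v_n^*)$ is bounded because $g$ is Lipschitz. As we are not in Case 1, $v_n^*-\bar x_n^*\to0$ and $v_n^*-x_n^*\to0$. Hence $s_n^*-b_n^*\to0$. On the other hand, $b_n^*+U_{X^*}\subset M_n(y_n)$, so monotonicity gives

$$\langle v_n-y_n,s_n^*-b_n^*\rangle\ge\|v_n-y_n\|.$$

Thus $v_n=y_n$ for large $n$, and $d(x_n^*,N(y_n))\to0$, a contradiction. □

When $N$ is approximated too, weak compactness no longer suffices.

**Theorem 4.4.** *Let $X$ be a Banach space and $N\in\mathfrak M(X)$. The following are equivalent:*

(a) *$(M_n+N_n)\xrightarrow{b}M+N$ whenever $M,M_n,N_n\in\mathfrak M(X)$, $(M_n)\xrightarrow{b}M$, $(N_n)\xrightarrow{b}N$ and (Q) holds;*

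(b) *$X$ is reflexive or $N$ satisfies (UC).*

*Proof.* The implication (b) ⇒ (a) is [13, Cor. 5.4] together with Proposition 3.4. Suppose that $X$ is not reflexive and that (UC) fails. If (WC) also fails, then (a) fails by Theorem 4.3. So assume (WC) and, after a translation, that $0\in N$. We shall enlarge the domain of $N$ slightly while keeping a jump.

For $n\ge2$ put $\eta_n:=n^{-2}$. By (3.2) and (WC), $D_n(N)$ is weakly compact. Hence so is the convex set $D_n(N)-D_n(N)$, which therefore contains no ball. Since $0\in D_n(N)$, separation gives $e_n^*$ of norm one with

$$|\langle a,e_n^*\rangle|\le\eta_n^3\qquad\forall a\in D_n(N). \tag{4.4}$$

Let $C_n:=n^{-1}U_X\cap\ker e_n^*$. Its support function is $\sigma_n(x^*)=n^{-1}d(x^*,\mathbb Re_n^*)$. Define

$$h_n(x,x^*):=\inf_{b\in C_n}\pi_N(x-b,x^*)+\sigma_n(x^*).$$

This function is proper and convex, and $h_n\ge c$. Suppose that $(x_i,x_i^*)\to(x,x^*)$, $b_i\in C_n$ and $\pi_N(x_i-b_i,x_i^*)\to\ell<\infty$. By (WC), a subsequence of $(b_i)$ converges weakly to some $b\in C_n$, and $\pi_N(x-b,x^*)\le\ell$. Thus the infimum is attained and $h_n$ is lsc. As $\sigma_n$ is continuous,

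$$h_n^*(u^*,\xi)=\sigma_n(u^*)+\min\{\pi_N^*(u^*,\xi-\beta)\mid\beta\in X^{**},\ \beta\le\sigma_n\}\ge\langle\xi,u^*\rangle.$$

The inequality holds because $\pi_N^*(u^*,\xi-\beta)\ge\langle\xi-\beta,u^*\rangle$, by (3.1) and Lemma 3.2(a).

Marques Alves and Svaiter [10, Thms. 3.4 and 4.2] proved that if a proper lsc convex function $h$ on $Z$ and its conjugate on $Z^*$ both majorize the coupling, then $[h=c]\in\mathfrak M(X)$ and $d(z,[h=c])^2\le2(h(z)-c(z))$ for all $z\in Z$. Put $N_n:=[h_n=c]$. For $z=(x,x^*)\in N$ we get $d(z,N_n)^2\le2\|x^*\|/n$. Conversely, for $(y,y^*)\in N_n$, attainment of the infimum gives $b\in C_n$ with

$$(y-b,y^*)\in N,\qquad\langle b,y^*\rangle=\sigma_n(y^*). \tag{4.5}$$

In particular $d((y,y^*),N)\le1/n$. Hence $(N_n)\xrightarrow{b}N$.

Take $\zeta\in X_s^{**}\setminus X$ and $e_n\in2U_X$ with $\langle e_n,e_n^*\rangle=1$. The elements $\xi_n:=\zeta-\langle\zeta,e_n^*\rangle e_n$ form a bounded sequence, and they satisfy $d(\xi_n,X)=d(\zeta,X)$ and $\langle\xi_n,e_n^*\rangle=0$. Consider a bounded sequence of points $(y_n,y_n^*)\in N_n$. From (4.4), (4.5) and $0\in N$ we get, for large $n$,

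$$\langle y_n,y_n^*\rangle\ge\sigma_n(y_n^*)\ge0,\qquad|\langle y_n,e_n^*\rangle|\le\eta_n^3.$$

So (4.1) holds for $P_n:=N_n$ with $\delta=1$. If moreover $\|y_n\|\le6\eta_n$, then

$$|\langle\xi_n,y_n^*\rangle|\le n\|\xi_n\|\,\sigma_n(y_n^*)\le6n^{-1}\|\xi_n\|\,\|y_n^*\|\to0.$$

So (4.2) holds with $C=0$.

Let $M:=\partial\|\cdot\|$, and let $M_n:=T_n$ be given by Proposition 2.3 for $g=\|\cdot\|$, $e_n^*$, $\xi_n$, $\eta_n$ and $\alpha=d(\zeta,X)/5$. Then (Q) holds, $(M_n)\xrightarrow{b}M$ and $0\in M+N$. Lemma 4.1 with $\lambda=1$ gives $\liminf d(0,M_n+N_n)>0$. Therefore (a) fails. □

## 5. Applications to particular operators

The loss of convergence already occurs with very simple limits.

**Corollary 5.1.** *Let $X$ be nonreflexive, let $e^*\in X^*$ have norm one, and let $A$ be the inclusion of $H:=\ker e^*$ into $X$. Put $M:=\partial\|\cdot\|$ and $N:=\partial|\langle\cdot,e^*\rangle|$. There are $M_n\in\mathfrak B(X)$ with $d_H(M_n,M)\to0$ such that $M+N$, $A^*MA$ and all the operators $M_n+N$, $A^*M_nA$ are everywhere defined and maximal monotone, while*

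$$\liminf d(0,M_n+N)>0,\qquad\liminf d(0,A^*M_nA)>0.$$

*Since $0\in M+N$ and $0\in A^*MA$, these sequences do not converge to $M+N$ and $A^*MA$, even in the Painlevé–Kuratowski sense.*

*Proof.* Choose $\xi\in X_s^{**}\setminus X$. Subtracting an element of $X$, we may assume that $\langle\xi,e^*\rangle=0$. Let $M_n$ be given by Proposition 2.3 for $g=\|\cdot\|$, $e^*$, $\xi$, $\alpha=d(\xi,X)/5$ and $\eta_n=1/(n+1)$. The maximality assertions follow from the stability properties of the class $\mathfrak B$.

Both $P_n:=N$ and $P_n:=H\times\mathbb Re^*$ satisfy (4.1) and (4.2) with $\delta=1$ and $C=0$. Apply Lemma 4.1 with $\lambda=1$, and note that $\|A^*t^*\|=d(t^*,\mathbb Re^*)$ for $t^*\in X^*$. □

Thus reflexivity cannot be removed from the convergence statements of [13, Cors. 5.1–5.4], even if every operator occurring in them is assumed to be maximal monotone. Identifying $X$ with $H\times\mathbb R$, one sees that the same is true of the theorem on partial operators [13, Thm. 4.3], already for a one-dimensional parameter space.

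For constraints, Theorem 4.3 takes a geometric form.

**Corollary 5.2.** *Let $K$ be a nonempty closed convex subset of a Banach space $X$, with normal cone operator $N_K$. Then $N_K$ has property (a) of Theorem 4.3 if and only if $K=X$ or every bounded subset of $K$ is relatively weakly compact.*

*Proof.* Condition (UC) forces $K$ to be open, so it holds exactly when $K=X$. Suppose that $f_{N_K}(x,x^*)<\infty$. The values of $N_K$ are cones, so $\langle x-y,y^*\rangle\le0$ for all $(y,y^*)\in N_K$. By maximality $(x,0)\in N_K$, that is, $x\in K$. Since $K\times\{0\}\subset N_K$, the set appearing in (WC) is $K\cap rU_X$. □

**Corollary 5.3.** *Let $N\in\mathfrak M(X)$ be everywhere defined and bounded on bounded sets. Then $N$ has property (a) of Theorem 4.3 if and only if $X$ is reflexive or $N$ is single-valued and uniformly continuous on bounded sets. In particular, $\partial\|\cdot\|$ has this property if and only if $X$ is reflexive.*

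*Proof.* For large $r$, the set appearing in (WC) contains $U_X$. So (WC) is equivalent to reflexivity. The form taken by (UC) was described in Section 3, and $\partial\|\cdot\|$ is not single-valued at $0$. □

Holes in the ranges of maximal monotone operators go back to Gossez's examples on $\ell^1$ ([7], [8]). Further pathological operators are constructed in [2], and Svaiter [16] gave an operator with bounded range that is not of type (D). The operators of Proposition 2.3 have the additional features that they exist on every nonreflexive space and lie arbitrarily close to a subdifferential.

Finally, the two conclusions of the Penot–Zălinescu theorem are independent outside reflexive spaces. In Yang's construction of nonmaximal sums [17, Thm. 1], the second operator is continuous and linear. It satisfies (UC), so convergence of the sums persists there by Proposition 3.4. In Corollary 5.1, maximality persists and convergence is lost.
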